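\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\A{{\mathcal{A}}}
\def\B{{\mathcal{B}}}
\def\X{{\mathcal{X}}}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\eps{{\varepsilon}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Load Balancing with Tokens\\ and Type-Dependent Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The token algorithm gives each incoming job the compatible token that has been available the longest, and blocks the job if there is none.
  Whether it stays insensitive when each job type has its own size distribution was left open.
  We give two answers, for Poisson arrivals and jobs that use a single server.
  First, suppose that all jobs are served at the same fixed rate, as with identical servers holding one token each.
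  Fix finitely many types with arbitrary finite-mean size distributions, and let their arrival rates grow in proportion to the pool.
  We prove that the fraction of work lost approaches the least that any policy can lose, uniformly over all compatibility graphs, and that it is exponentially small if there is a fixed capacity margin.
  For hazard rates bounded above and away from zero, we bound the gap to the optimum at its sharp order, for any number of types.
  Second, we show that insensitivity fails in general, even as an approximation.
  In an underloaded pool with three processor-sharing servers and two types of equal mean size, the blocking probability stays bounded away from zero as the token counts grow in suitable fixed proportions, while the product-form formula predicts exponential decay.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A load balancer in a data center has to respect compatibility constraints between jobs and servers, and it usually knows little about the traffic.
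The token algorithm of Comte \cite{C18} is designed for this situation.
Each server owns some tokens, the available tokens are kept in order of release, and an incoming job takes the oldest one that it can use.
With one token per server, this is the \emph{assign longest idle server} (ALIS) rule \cite{AW12}.
The algorithm implements an insensitive policy of \cite{BJP04}: its stationary distribution has a product form that involves job sizes only through their mean.

This insensitivity requires the types that share a server to have the same size distribution.
Yet types stand for different applications or data sets, and their sizes have no reason to be alike.
Simulations in \cite{C18} suggest that insensitivity survives when each type has its own distribution, and that paper leaves the proof as an open problem.
The practical question is whether a pool can still be dimensioned from average traffic alone.

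Existing results do not settle this question.
The product forms surveyed in \cite{GR20}, and the token protocols of \cite{CD21}, rely on service times that do not depend on the job type.
Asymptotic optimality is known for insensitive load balancing with a single type \cite{JP16}.
Under compatibility constraints it is known for least-load routing with a common exponential holding time \cite{AH97}, and for shortest-queue and idle-queue policies on well-connected graphs with exponential, server-dependent service times \cite{WZS20}.
On the negative side, Stolyar and Yudovina \cite{SY13} showed that the fluid equilibrium of another natural load balancing rule can be unstable when exponential service rates depend on both the type and the server.

Our first contribution concerns \emph{uniform} pools, in which every job is served at the same fixed rate.
ALIS on identical servers is the main example.
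For Poisson arrivals, a fixed number of types and arbitrary finite-mean size distributions, the algorithm is asymptotically optimal as the pool and the arrival rates grow together.
This holds at every load and on every compatibility graph (Theorem~\ref{thm:general}).
The lost traffic is therefore insensitive to first order.
When hazard rates are bounded above and away from zero, the excess loss is at most a constant times the square root of the number of types times the total arrival rate.
This order cannot be improved (Theorem~\ref{thm:sqrt}).

The proofs use no product form.
We regard a token as reserved, from the moment it is released, for the job that will take it.
This is the server-by-server description of first-come, first-served (FCFS) matching \cite{ABMW18}, and it mirrors the known equivalence between FCFS and least-workload routing \cite{AW14}.
What we add is that tokens then pass from one type to another in a monotone way: a token always moves to a type whose reservations run out sooner.

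Our second contribution shows that the answer to the open problem is negative in general, even to first order (Theorem~\ref{thm:counter}).
We construct an underloaded pool with three processor-sharing servers and two types with unit mean size.
If both types have the same Coxian size distribution, blocking vanishes exponentially fast as the token counts grow in fixed proportions.
If one is hyperexponential and the other Erlang, it does not vanish at all.
As in \cite{SY13}, the cause is an unstable fluid equilibrium.
Here the instability comes from the shapes of the distributions alone, and we prove that it costs a positive fraction of the jobs in steady state.

\paragraph*{Organization of the paper}

Section~\ref{sec:model} describes the model and the reservations.
Section~\ref{sec:uniform} treats uniform pools.
Section~\ref{sec:counter} gives the counterexample, and the appendix proves the fluid approximation that it uses.

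\section{Token algorithm}
\label{sec:model}

\subsection{Model}

We use the model of \cite{C18} without parallel processing.
Server $i$ has capacity $\mu_i$ and owns $\ell_i$ tokens.
There are $K$ job types, and a bipartite graph specifies which types can use which servers.
Every server is compatible with at least one type.
Type-$k$ jobs arrive as a Poisson process of rate $\nu_k > 0$.
Their sizes are distributed as a positive random variable $\sigma_k$ with finite mean $m_k$.
All arrival processes and sizes are independent.

Let $\rho_k = \nu_k m_k$.
For a set $\A$ of types, $\nu(\A)$ and $\rho(\A)$ denote the sums of $\nu_k$ and $\rho_k$ over $\A$, and $\mu(\A)$ is the total capacity of the servers compatible with some type in $\A$.
We write $\nu$ and $\rho$ for the sums over all types.

An incoming job seizes the compatible token that was released first, joins the server of that token, and releases it on completion.
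It is blocked if no compatible token is available.
At time $0$ all tokens are released, in any order.

\paragraph*{Service disciplines}

Under \emph{processor sharing} (PS), a server divides its capacity equally among its jobs.
Under \emph{fixed-rate service}, each job at server $i$ is served at rate $\mu_i/\ell_i$.
The two coincide when $\ell_i = 1$.
A pool is \emph{uniform} if it uses fixed-rate service and $\mu_i/\ell_i$ does not depend on $i$.
We normalize this rate to $1$.

The servers of a uniform pool may have different capacities.
PS servers with $\ell_i = \mu_i$ can also reproduce its token dynamics exactly.
A job of size $\sigma$ completes within time $\sigma$, so its server only has to hold back the token until that time has elapsed.

\paragraph*{Performance metrics}

Let $\beta_k$ be the long-run probability that no token compatible with type $k$ is available.
Since arrivals are Poisson, this is the blocking probability of type $k$.
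The \emph{lost traffic} $L$ is the expected total size of the jobs blocked per unit of time.
Long-run averages are understood as upper limits.
With unit mean sizes, $L/\nu$ is the average blocking probability.

The types in $\A$ cannot be served at a rate above $\mu(\A)$.
Hence every policy, even one that knows the future and can migrate jobs, loses at least
\[
  L^* = \max_{\A \subset \{1,\ldots,K\}} \big( \rho(\A) - \mu(\A) \big) \ge 0.
\]
This is the \emph{ideal} benchmark of \cite{C18}.
It depends on the sizes only through their means.

\subsection{Reservations}
\label{subsec:reservations}

This subsection holds under either discipline.
A job that seizes a token is said to be \emph{reserved} by that token from the time of the token's last release.
Almost surely, no two arrivals or departures are simultaneous.

\begin{lemma}
  \label{lem:reservation}
  A released token reserves the first compatible job that arrives after the release and is not already reserved.
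\end{lemma}

\begin{proof}
  Let $J$ be that job.
  Every compatible job arriving between the release and $J$ seizes an older token, so our token is still available when $J$ arrives.
  Thus $J$ seizes either our token or an older one.
  It is not reserved by an older one.
\end{proof}

The \emph{horizon} $F_k(t)$ of type $k$ is the time from $t$ until the arrival of the first future type-$k$ job that is not reserved at time $t$.
Lemma~\ref{lem:reservation} has the following consequences.
\begin{enumerate}[label=(R\arabic*)]
  \item \label{r:prefix}
    The future type-$k$ jobs reserved at time $t$ are those arriving before $t + F_k(t)$.
  \item \label{r:release}
    A released token goes to the compatible type with the smallest horizon.
    A type-$k$ job is blocked exactly when $F_k$ reaches $0$.
    In both cases, the horizon concerned jumps up by the next interarrival time of its type.
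    Otherwise horizons decrease at unit speed.
  \item \label{r:soon}
    A token that is available at time $t$ and compatible with type $k$ is reserved for a job arriving before $t + F_k(t)$.
\end{enumerate}

\section{Uniform pools}
\label{sec:uniform}

In this section the pool is uniform and has $n$ tokens, so that $\mu(\A)$ is the number of tokens compatible with $\A$.
A job with arrival time $a$ and size $\sigma$ leaves at time $a + \sigma$, whichever token it takes.

We keep each blocked job as a \emph{phantom} until time $a + \sigma$.
We also extend the arrival processes to negative times and treat the jobs arriving before $0$ as phantoms.
Jobs in service and phantoms together then form a stationary infinite-server queue.
If $\Gamma(t)$ is the number of phantoms, then
\begin{equation}
  \label{eq:phantoms}
  L = \limsup_{t \to \infty} \frac1t \int_0^t \E\, \Gamma(s) \, ds.
\end{equation}
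Indeed, the boundary terms at times $0$ and $t$ are each at most $\sum_k \nu_k \int_0^t \E (\sigma_k - s)^+ ds = o(t)$.

\subsection{Arbitrary size distributions}
\label{subsec:general}

\begin{theorem}
  \label{thm:general}
  Fix $K$, size distributions with finite means, and positive numbers $\bar\nu_1, \ldots, \bar\nu_K$.
  Consider uniform pools with $n$ tokens and arrival rates $\nu_k = n \bar\nu_k$.
  The following hold as $n \to \infty$, uniformly over all compatibility graphs.
  \begin{enumerate}[label=(\alph*)]
    \item $L = L^* + o(n)$.
      If $\E\, \sigma_k^{1+\delta} < \infty$ for some $\delta > 0$ and all $k$, then $L = L^* + O(\sqrt{n \log n})$.
    \item Let $\delta > 0$.
      There is $c > 0$, depending only on $\delta$, the $\bar\nu_k$ and the means $m_k$, such that, for $n$ large enough,
      $\max_k \beta_k \le e^{-cn}$ whenever $\rho(\A) \le (1-\delta) \mu(\A)$ for all $\A$.
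  \end{enumerate}
\end{theorem}

\paragraph*{Outline of the proof}

We count the tokens owned by each type and define a potential that cannot increase while the input is typical.
Since the input is rarely atypical, the potential is constant on most time windows.
On such a window it exhibits a cut of the compatibility graph that accounts for almost all phantoms.

\paragraph*{Ownership}

A token is \emph{owned} by the type of the job that holds it or that it has reserved.
Let $M_k(t)$ be the number of tokens owned by type $k$ plus the number of type-$k$ phantoms, and let $M(\A)$ be the sum over $\A$.
For $f > 0$, let $Z_k(t,f)$ be the number of type-$k$ jobs with $a < t + f$ and $a + \sigma > t$.
This variable depends only on the input, is nondecreasing in $f$, and is Poisson with mean $\nu_k(m_k + f)$.
By \ref{r:prefix},
\begin{equation}
  \label{eq:MZ}
  M_k(t) = Z_k(t, F_k(t)).
\end{equation}
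By \ref{r:release}, the vector $M$ changes in only three ways:
\begin{itemize}
  \item A token passes from type $k$ to type $k'$.
    Since it is compatible with $k$, this requires $F_{k'}(t-) \le F_k(t-)$.
  \item A type-$k$ job is blocked and $M_k$ increases by one.
    This requires $F_k(t-) = 0$.
  \item A type-$k$ phantom leaves and $M_k$ decreases by one.
\end{itemize}

\paragraph*{Potential}

Let $\theta, T > 0$ be parameters.
Put $\underline\nu = \min_k \nu_k$ and $\eps = \theta \underline\nu / (5\nu)$, and assume $\eps \underline\nu \ge 2$.
For each set $\B$ of types, define
\[
  \theta_\B = \theta - \frac{4\eps}{\underline\nu}\, \nu(\B) \in (0,\theta],
  \qquad
  Y_\B(t) = \sum_{k \in \B} \big( M_k(t) - \nu_k (m_k + \theta) \big) + \frac{2\eps}{\underline\nu}\, \nu(\B)^2.
\]
The potential is $Y(t) = \max_\B Y_\B(t)$.
A window $[t,t+T]$ is \emph{typical} if
\[
  | Z_k(s,\theta_\B) - \nu_k (m_k + \theta_\B) | < \eps \nu_k
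\]
for all $k$, all $\B$ and all $s$ in the window.
It is \emph{quiet} if it is typical and $Y$ is constant on it.
Finally, let $N(t)$ be the number of jobs with $a < t + \theta$ and $a + \sigma > t + T$.
It is Poisson with mean $\sum_k \nu_k \E (\sigma_k - T + \theta)^+$.

\begin{lemma}
  \label{lem:potential}
  The potential is nonincreasing on every typical window.
  If $[t,t+T]$ is quiet, there is a set $\A$ of types such that
  \begin{equation}
    \label{eq:cut}
    \Gamma(t) \le \rho(\A) - \mu(\A) + \theta \nu(\A) + N(t).
  \end{equation}
  If this set is empty, every type has a compatible token available at time $t$.
\end{lemma}

\begin{proof}
  Let $\B$ attain the maximum at some time in a typical window.
  Comparing $\B$ with the sets obtained by removing or adding one type gives
  \begin{equation}
    \label{eq:gap}
    \begin{aligned}
      M_k &\ge \nu_k(m_k + \theta_\B) + 2\eps\nu_k && \text{for } k \in \B, \\
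      M_k &\le \nu_k(m_k + \theta_\B) - 2\eps\nu_k && \text{for } k \notin \B.
    \end{aligned}
  \end{equation}
  Suppose that $M$ jumps at time $s$ and that $\B$ attains the maximum after the jump.
  Each $M_k$ changes by at most $1 \le \eps \nu_k$, so shortly before $s$ the inequalities \eqref{eq:gap} hold with $\eps$ in place of $2\eps$.
  By \eqref{eq:MZ} and typicality, we then have $F_k > \theta_\B$ in $\B$ and $F_k < \theta_\B$ outside $\B$.
  Horizons decrease between jumps, so
  \begin{equation}
    \label{eq:separation}
    F_k(s-) \ge \theta_\B > F_{k'}(s-), \qquad k \in \B,~ k' \notin \B.
  \end{equation}
  The jump can neither bring a token into $\B$ nor block a job of a type in $\B$.
  Hence $Y(s) = Y_\B(s) \le Y_\B(s-) \le Y(s-)$, which is the first claim.

  Now let the window be quiet, let $\B$ attain the maximum at time $t+T$, and let $\A$ be its complement.
  Applying the last chain of inequalities backwards, jump by jump, shows that $\B$ attains the maximum throughout the window and that $M(\B)$ is constant.
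  So no phantom of a type in $\B$ leaves during the window.
  Also, no token compatible with $\A$ is released by a job of a type in $\B$, since by \eqref{eq:separation} it would pass to $\A$.

  At time $t$, consider the phantoms of types in $\B$, together with the jobs of types in $\B$ that hold, or are reserved by, a token compatible with $\A$.
  All of them leave after $t+T$.
  All of them arrive before $t+\theta$, by \ref{r:soon} and because $F_k(t) < \theta$ for $k \in \A$.
  So there are at most $N(t)$ of them.
  The other phantoms and the other tokens compatible with $\A$ are counted by $M(\A)$.
  Therefore $\Gamma(t) + \mu(\A) \le M(\A) + N(t)$, and \eqref{eq:gap} gives \eqref{eq:cut}.

  If $\A$ is empty, then $M_k(t) > Z_k(t,\theta_\B)$ for all $k$.
  Each type then has a reserved future job, and hence an available token.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
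  Let $p$ be the probability that a window is not typical.
  On a window, $Z_k(\cdot,\theta_\B)$ has on average $\nu_k T$ upward and $\nu_k T$ downward jumps.
  By the Mecke formula for Poisson processes, its value just after a jump is a Poisson variable with mean $\nu_k(m_k+\theta_\B)$, plus one for an upward jump.
  A Poisson variable with mean $m$ deviates by $x$ or more with probability at most $2e^{-x^2/(2(m+x))}$.
  Taking $x = \eps\nu_k/2 \le \eps \nu_k - 1$ yields
  \begin{equation}
    \label{eq:p}
    p \le 2^{K+1} \sum_{k=1}^K (1 + 2\nu_k T) \exp\left( - \frac{\eps^2 \nu_k}{8(m_k + 2\theta)} \right).
  \end{equation}

  On typical windows we have $\sum_k M_k \le n + \rho + 2\theta\nu$, so $Y$ takes its values in a fixed set of at most $R = 2^K (1 + n + \rho + 2\theta\nu)$ elements.
  In a run of adjacent typical windows, at most $R$ windows therefore fail to be quiet.
  Apply this to the windows $[s+jT, s+(j+1)T]$, $j \ge 0$, take expectations, and average over $s \in [0,T)$.
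  We find that the long-run probability that $[t,t+T]$ is not quiet is at most $(R+1)p$.

  The variable $\Gamma(t)$ is bounded by a Poisson variable with mean $\rho$.
  By \eqref{eq:phantoms}, \eqref{eq:cut} and the Cauchy--Schwarz inequality,
  \[
    L \le L^* + \theta\nu + \sum_k \nu_k \E (\sigma_k - T + \theta)^+ + (\rho + 1) \sqrt{(R+1)p}.
  \]
  For fixed $\theta$ and $T$, the last term vanishes as $n \to \infty$, by \eqref{eq:p}.
  Taking $\theta$ small and $T$ large proves that $L - L^* = o(n)$.
  Under the moment condition, take $\theta = C\sqrt{(\log n)/n}$ and $T = \theta + n^{1/\delta}$.
  The third term is then $O(1)$, and the last one vanishes if $C$ is large enough.
  This proves (a).

  For (b), take $\theta = \frac\delta2 \min_k m_k$, so that $\mu(\A) - \rho(\A) \ge \delta \rho(\A) \ge 2\theta\nu(\A)$.
  If $\A$ is nonempty in \eqref{eq:cut}, then $N(t) \ge \theta\underline\nu$.
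  Choose $T$, independently of $n$, so that $\E N(t) \le e^{-2} \theta \underline\nu$.
  Then $\P(N(t) \ge \theta\underline\nu) \le e^{-\theta\underline\nu}$, and the last claim of Lemma~\ref{lem:potential} gives
  $\beta_k \le (R+1)p + e^{-\theta\underline\nu}$.
  Since $T$ affects only the polynomial factor in \eqref{eq:p}, this proves (b).
\end{proof}

\subsection{Arbitrary number of types}
\label{subsec:sqrt}

We now assume that each $\sigma_k$ has a density, with hazard rate $h_k$.
For $h > 0$, define
\[
  H = \max_k \int_0^\infty h_k(s)^2\, \P(\sigma_k > s) \, ds,
  \qquad
  \omega(h) = \sum_k \nu_k \int_0^\infty 1_{\{h_k(s) < h\}}\, \P(\sigma_k > s) \, ds.
\]

\begin{theorem}
  \label{thm:sqrt}
  In any uniform pool whose size distributions have densities with $H < \infty$, and for any $h > 0$,
  \[
    L \le L^* + \omega(h) + \frac12 \sqrt{K\rho} + \left( \sqrt{\frac2h} + \frac{\sqrt H}{2h} \right) \sqrt{K\nu}.
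  \]
  In particular, if all hazard rates lie in $[h,\bar h]$, then
  $L \le L^* + \frac{5}{2h} \sqrt{\bar h K \nu}$.
\end{theorem}

The second case includes the hyperexponential distributions.
Its order is sharp.
For $K$ isolated groups of $d$ unit servers, each offered unit-mean jobs at rate $d$, we have $L^* = 0$, while Erlang's formula gives $L \sim \sqrt{2K\nu/\pi}$ as $d \to \infty$.
The first bound also shows that $(L - L^*)/\nu \to 0$ whenever $\nu/K \to \infty$ and the sizes come from a fixed finite family of phase-type or lognormal distributions.

\begin{proof}
  Let $\theta > 0$ and $g(f) = \min(f/\theta, 1)$.
  For a token $j$, let $V_j(t)$ be the smallest horizon among its compatible types.
  Call a job \emph{present} if it is in service or a phantom.
  For a present job $J$, let $k(J)$ be its type and $h_J$ its current hazard rate.
  Put $V_J = V_j$ if it holds token $j$, and $V_J = 0$ if it is a phantom.
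  Then
  \[
    \Delta_J = g(F_{k(J)}) - g(V_J) \in [0,1].
  \]
  We write $\langle \cdot \rangle$ for the expected average over $[0,t]$, and $o(1)$ refers to $t \to \infty$.

  We first bound $\sum_J \Delta_J$.
  Let $G(f) = \int_0^f g$.
  When a type-$k$ job is reserved or blocked, $F_k$ jumps from $W$ to $W + I$.
  Here $W$ is the time its token waits for it, or $0$ if it is blocked, and $I$ is the next interarrival time.
  Both $W$ and the time of the jump are determined by the history up to the arrival of the job, so $I$ is independent of them.
  Since $g$ is $1/\theta$-Lipschitz, the conditional mean of the jump of $G(F_k)$ is at most $g(W)/\nu_k + 1/(\theta \nu_k^2)$.

  Between jumps, $G(F_k)$ decreases at rate $g(F_k)$, and it is always nonnegative.
  The mean number of jumps in $(0,t]$ is at most $\nu_k t + n$.
  Hence $\nu_k \langle g(F_k) \rangle$ is at most $1/\theta + o(1)$ plus the expected sum, per unit of time, of $g(W)$ over these jumps.
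  Given all arrival times and the past departures, a job $J$ in service releases its token at rate $h_J$, and this causes a jump with $W = V_J$.
  Blocked jobs contribute $g(0) = 0$.
  Summing over $k$,
  \[
    \sum_k \nu_k \langle g(F_k) \rangle \le \Big\langle \sum_J h_J\, g(V_J) \Big\rangle + \frac K\theta + o(1).
  \]
  The ages of the present type-$k$ jobs form a Poisson process with intensity $\nu_k \P(\sigma_k > s)$.
  The sum $D_k$ of their hazard rates thus has mean $\nu_k$ and variance at most $\nu_k H$, so that $\E(D_k - \nu_k)^+ \le \frac12\sqrt{\nu_k H}$.
  Therefore
  \[
    \Big\langle \sum_J h_J \Delta_J \Big\rangle
    \le \sum_k \big\langle (D_k - \nu_k)\, g(F_k) \big\rangle + \frac K\theta + o(1)
    \le \frac12 \sqrt{HK\nu} + \frac K\theta + o(1).
  \]
  The mean number of present jobs with $h_J < h$ is $\omega(h)$.
  It follows that
  \begin{equation}
    \label{eq:Delta}
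    \Big\langle \sum_J \Delta_J \Big\rangle \le \omega(h) + \frac{\sqrt{HK\nu}}{2h} + \frac{K}{h\theta} + o(1).
  \end{equation}

  We next compare with the ideal loss.
  For $x \in [0,1)$, the tokens compatible with the set $\A = \{k : g(F_k) \le x\}$ are those with $g(V_j) \le x$.
  Integrating $\rho(\A) - \mu(\A) \le L^*$ over $x$ gives
  \[
    \sum_k \rho_k (1 - g(F_k)) - \sum_j (1 - g(V_j)) \le L^*.
  \]
  If $Z_k$ is the number of present type-$k$ jobs, the definition of $\Delta_J$ gives
  \[
    \Gamma = \sum_J \Delta_J + \sum_k Z_k (1 - g(F_k)) - \sum_{j \text{ held}} (1 - g(V_j)).
  \]
  Combining the two,
  \[
    \Gamma \le L^* + \sum_J \Delta_J + \sum_k (Z_k - \rho_k)^+ + \sum_{j \text{ available}} (1 - g(V_j)).
  \]
  The third term has mean at most $\frac12 \sqrt{K\rho}$.
  By \ref{r:soon}, each available token $j$ is reserved for a distinct job that arrives within time $V_j$.
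  So the last term has mean at most $\nu \int_0^\infty (1 - g) = \nu\theta/2$.
  The first bound now follows from \eqref{eq:phantoms} and \eqref{eq:Delta} with $\theta = \sqrt{2K/(h\nu)}$.
  For the second, use $\omega(h) = 0$, $H \le \bar h$ and $\rho \le \nu/h$.
\end{proof}

\section{Sensitivity of non-uniform pools}
\label{sec:counter}

The previous section relied on departure times that do not depend on the assignment.
Without this property, the conclusion of Theorem~\ref{thm:general} can fail.

\begin{theorem}
  \label{thm:counter}
  There is a pool with three servers and two types with unit mean sizes, satisfying $\rho(\A) < \mu(\A)$ for all nonempty $\A$, and there are constants $c_0, c_1, c_2 > 0$, with the following properties.
  Give $\lceil c_i n \rceil$ tokens to server $i$, keep the capacities and arrival rates fixed, and use either PS or fixed-rate service.
  \begin{enumerate}[label=(\alph*)]
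    \item If all sizes are exponential, $\beta_1$ and $\beta_2$ decay exponentially in $n$.
    \item If type $1$ has a certain two-phase hyperexponential distribution and type $2$ has the three-phase Erlang distribution, then $\liminf_{n \to \infty} \beta_1 > 0$.
  \end{enumerate}
\end{theorem}

By the insensitivity result of \cite{C18}, part (a) remains true if both types use the first distribution of part (b), or if both use the second.

\paragraph*{Outline of the proof}

Two shared servers stay almost full.
Their tokens go to type $1$ when it needs them, and to type $2$ otherwise.
The mix of jobs in service thus depends on the release rate, which in turn depends on the mix.
We tune this feedback to be slightly unstable, so that the fluid trajectories are trapped in a ring around the only equilibrium that could account for vanishing blocking.
Entering the ring is exponentially more likely than leaving it, which keeps the stationary distribution away from that equilibrium.
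This last comparison is in the spirit of Freidlin and Wentzell \cite{FW12}.

\subsection{Model}

We use mean size $3$.
Dividing sizes and capacities by $3$ gives unit means.
The parameters are a small $\eta > 0$, a number $c$ close to $8/3$, and a small $q > 0$, chosen in this order.

Type $1$ can use servers $1$ and $2$, which we call \emph{shared}, and has rate $\nu_1 = 1 - q$.
Its size is exponential with rate $\eta^3$ with probability $(\eta - \eta^3)/(\frac1{3\eta^2} - \eta^3)$, and exponential with rate $\frac1{3\eta^2}$ otherwise.
Type $2$ can use servers $0$, $1$ and $2$, and has rate $\nu_2 = 4\eta^{-2}$.
Its size is a sum of three exponential variables with rate $1$.
The Laplace transforms of the sizes satisfy
\begin{equation}
  \label{eq:laplace}
  1 - \hat G_1(s) = \frac{s(s+\eta)}{(s + \frac1{3\eta^2})(s + \eta^3)},
  \qquad
  1 - \hat G_2(s) = \frac{s(s^2+3s+3)}{(s+1)^3},
\end{equation}
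so both means are $3$.
For $i = 1,2$ we take $\mu_i = 3p_i$ and $\ell_i = \lceil n\mu_i/r_i \rceil$, where
\[
  p_1 + p_2 = 1, \qquad p_1 = 3c\eta\, p_2, \qquad r_1 = 1, \qquad r_2 = \eta^{-2}.
\]
Server $0$ will have a large capacity and comparatively few tokens.

The system is a finite Markov chain, and our arguments apply to any of its stationary distributions.

\paragraph*{Fluid equation}

A job is in one of five exponential phases.
Let $Q$ be the subgenerator of the phases at unit speed and $e = -Q\mathbf{1}$ the column vector of completion rates.
Let the row vectors $\alpha_1$ and $\alpha_2$ be the initial distributions of the two types.
Let $\X$ be the set of pairs $x = (x_1,x_2)$ of probability vectors on the phases, and let $X(t) \in \X$ give the proportions of jobs in each phase at the two shared servers at time $nt$.
For an empty server we use any fixed vector.

When they are full, the shared servers release tokens at rate $d(x) = \mu_1 x_1 e + \mu_2 x_2 e$.
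With $\psi(x) = (1 - \nu_1/d(x))^+$, read as $0$ when $d(x) = 0$, consider the Lipschitz differential equation
\begin{equation}
  \label{eq:ode}
  \dot x_i = r_i \Big( x_i Q + (x_i e) \big( \alpha_1 + \psi(x) (\alpha_2 - \alpha_1) \big) \Big), \qquad i = 1,2.
\end{equation}
It leaves $\X$ invariant.
Let $B(t)$ be $1/n$ times the number of type-$1$ jobs blocked in $[0,nt]$.

\begin{lemma}
  \label{lem:fluid}
  Consider a sequence of stationary systems with $n, \mu_0, \ell_0 \to \infty$ and $\ell_0/n \to 0$.
  Let $x$ solve \eqref{eq:ode} with $x(0) = X(0)$.
  For all $T, \eps > 0$, there is $\kappa > 0$ such that, for large $n$, with probability at least $1 - e^{-\kappa n}$,
  \[
    |X(t) - x(t)| + \Big| B(t) - \int_0^t \big(\nu_1 - d(x(s))\big)^+ ds \Big| \le \eps
    \qquad \text{for all } t \le T.
  \]
  The same holds if $\nu_1$ is lowered to another positive constant on a fixed interval $[0,t_0]$ of rescaled time, both in the system and in these equations.
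\end{lemma}

The proof is in the appendix.

\subsection{Fluid dynamics}

Let $x^{(k)} \in \X$ have both components equal to $\frac13 \alpha_k (-Q)^{-1}$.
Then $x^* = (1-q) x^{(1)} + q x^{(2)}$ satisfies $d(x^*) = 1$ and $\psi(x^*) = q$, and it is an equilibrium of \eqref{eq:ode}.

\begin{lemma}
  \label{lem:dynamics}
  There are parameters $\eta, c, q$, a time $t_0 > 0$, and a compact set $W$ in the affine hull of $\X$, with $x^* \notin W$, such that:
  \begin{enumerate}[label=(\roman*)]
    \item The time-$t_0$ map of \eqref{eq:ode} sends $W$ into its interior.
    \item If $\nu_1$ is lowered on $[0,t_0]$ by any sufficiently small positive amount, the solution started at $x^*$ is in the interior of $W$ at some multiple of $t_0$.
    \item Every probability measure on $\X$ that is invariant under \eqref{eq:ode} and supported on $\{d \ge \nu_1\}$ gives mass at least $1/2$ to $x^*$.
  \end{enumerate}
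\end{lemma}

We prove this lemma in five steps.

\paragraph*{Rescaling}

Write \eqref{eq:ode} as $\dot x = \Lambda x + (d(x) - \nu_1)^+ b(x)$, where
\[
  (\Lambda x)_i = r_i x_i (Q + e\alpha_1),
  \qquad
  b_i(x) = r_i \frac{x_i e}{d(x)} (\alpha_2 - \alpha_1).
\]
The function $b$ is bounded on $\X \cap \{d > 0\}$ and smooth near $x^{(1)}$.
On the eight-dimensional space of pairs of zero-sum vectors, $\Lambda$ is stable.
Its eigenvalues there are $-r_i$, three times, and $-r_i \eta$, for $i = 1,2$.

Put $x = x^* + q\xi$, $b^0 = b(x^{(1)})$ and $J\xi = \Lambda\xi + d(\xi) b^0$.
Since $d$ is linear,
$\dot\xi = \Lambda\xi + (1 + d(\xi))^+ b(x) - b(x^*)$.
Hence, for $\xi$ in any bounded set,
\begin{equation}
  \label{eq:rescaled}
  \dot\xi = J\xi + w\, b^0 + O(q|\xi|),
  \qquad
  w = (-1 - d(\xi))^+.
\end{equation}
The fluid blocking rate is $qw$.
By ``$q = 0$'' we mean \eqref{eq:rescaled} without its last term.

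\paragraph*{Spectrum}

By the renewal equation,
$(\alpha_2 - \alpha_1)(s - Q - e\alpha_1)^{-1} e = (\hat G_2(s) - \hat G_1(s))/(1 - \hat G_1(s))$.
Since $J$ is a rank-one perturbation of $\Lambda$, we get $\det(s - J) = \chi(s) \det(s - \Lambda)$, with
\[
  \chi(s) = 1 - d\big((s - \Lambda)^{-1} b^0\big) = \sum_{i=1}^2 p_i \frac{1 - \hat G_2(s/r_i)}{1 - \hat G_1(s/r_i)}.
\]
By \eqref{eq:laplace}, the eigenvalues of $J$ are the eight roots of
\begin{align*}
  P(s) ={}& c\,(s^2+3s+3)(1+3\eta^2 s)(s+\eta^3)(1+\eta^2 s)^3(1+\eta s) \\
  &+ \big(1 + \eta^2 s + \tfrac13 \eta^4 s^2\big)(1+3\eta^4 s)(s+\eta)^2(1+s)^3.
\end{align*}
As $\eta \to 0$, locally uniformly in $c$,
\[
  P(s) \to s \big( c(s^2+3s+3) + s(1+s)^3 \big),
  \qquad
  \eta^{10} P(u/\eta^2) \to u^5 \big(1 + u + \tfrac13 u^2\big).
\]
At $c = 8/3$ the first limit is $s (s^2+3)(s^2+3s+\frac83)$.
So, for $\eta$ small and $c$ near $8/3$, there is a conjugate pair of simple roots $\lambda, \bar\lambda$ near $\pm \mathrm{i}\sqrt3$.
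Two further conjugate pairs lie in the open left half-plane: one near the roots of $s^2+3s+\frac83$, and one of order $\eta^{-2}$, given by the roots of $1 + u + \frac13 u^2$.
Exactly one root is near $0$, so it is real, and then the last root is real too.
These two are negative because $P$ has positive coefficients.

Near $\mathrm{i}\sqrt3$, the function $3\eta^2 \chi / p_1$ converges to
\[
  \chi_0(s) = \frac{s^2+3s+3}{(s+1)^3} + \frac sc.
\]
At $c = 8/3$ we have $\chi_0'(\mathrm{i}\sqrt3) = (27 + \mathrm{i}\sqrt3)/32$.
The derivative of this zero of $\chi_0$ with respect to $c$ is $\mathrm{i}\sqrt3/(c^2 \chi_0'(\mathrm{i}\sqrt3))$, which has a positive real part.
We can therefore fix a small $\eta$ and find $c^*$ such that $\re\lambda = 0$ and $\re \chi'(\lambda) > 0$ at $c = c^*$, while $\re\lambda > 0$ for $c$ slightly larger.

The function $d((s-J)^{-1} b^0) = 1/\chi(s) - 1$ has a pole at $\lambda$, so $d$ does not vanish on the corresponding eigenvector.
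We can thus split $\xi$ into a complex coordinate $z$ for the pair $\lambda,\bar\lambda$ and a stable part $\zeta$, continuously in $c$, with $d(\xi) = \re z + d(\zeta)$.
For $q = 0$,
\begin{equation}
  \label{eq:z}
  \dot z = \lambda z + \gamma w,
  \qquad
  \dot\zeta = J\zeta + O(w).
\end{equation}
Comparing residues at $\lambda$ gives $\gamma = 2/\chi'(\lambda)$, so that $\re\gamma > 0$.
We choose a Euclidean norm $\|\cdot\|$ on the stable part in which $e^{Jt}$ contracts at a positive exponential rate.

\paragraph*{Trapping region}

Take $c = c^*$ and $q = 0$.
Let $t_0 = 2\pi/|\lambda|$ and, for a small $\delta > 0$,
\[
  U = \{ |z| \le 1 + \delta,~ \|\zeta\| \le \delta^{5/4} \}.
\]
Consider a solution started in $U$.
Along the linear solution $e^{Jt}\xi(0)$, the function $w$ is $O(\delta)$ and vanishes outside a subset of $[0,t_0]$ of measure $O(\sqrt\delta)$.
The actual solution differs from the linear one by $O(\int_0^t w)$, so Gronwall's lemma gives $\int_0^{t_0} w = O(\delta^{3/2})$.
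By \eqref{eq:z}, it follows that $\|\zeta(t_0)\| < \delta^{5/4}$ and that $|z|$ changes by $O(\delta^{3/2})$.

Whenever $w > 0$, we have $z = -1 + O(\sqrt\delta)$, and so $\frac{d}{dt}|z|^2 = 2w \re(\bar z \gamma) < 0$.
Otherwise $|z|$ is constant.
If $|z(0)| = 1+\delta$, then $w$ cannot vanish on all of $[0,t_0]$, because $z$ would pass through $-1-\delta$, where $w > 0$.
For a small fixed $\delta$, solutions started in $U$ thus have three properties:
\begin{itemize}
  \item $\xi(t_0)$ lies in the interior of $U$;
  \item if $|z(0)| \le 3/4$, then $d(\xi) > -1$, and so $w = 0$, on $[0,t_0]$;
  \item if $|z(0)| \ge 3/4$, then $|z(t_0)| > 1/2$.
\end{itemize}
By compactness these properties persist under small perturbations.
Keep $t_0$ and fix $c$ slightly above $c^*$.
Now $|z|$ increases strictly when $w = 0$ and $z \ne 0$, so $W = U \cap \{|z| \ge 1/2\}$ is mapped into its interior.
All of this remains true for small $q > 0$.
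This proves (i), with $W$ identified with its image in the variable $x$.

Let $\Psi = |z| - \|\zeta\|$.
Solutions started in $U$ stay in a fixed bounded set.
By \eqref{eq:rescaled}, there is $\kappa_0 > 0$ such that, for small $q$, they satisfy
\begin{equation}
  \label{eq:cone}
  \dot\Psi \ge \kappa_0 (|z| + \|\zeta\|)
\end{equation}
at almost every time at which $w = 0$.

\paragraph*{Escape from the equilibrium}

Lowering $\nu_1$ by $q\eps$ adds $\eps b^0 + O(q\eps)$ to \eqref{eq:rescaled}, as long as $w = 0$.
Let $\xi^1$ solve $\dot\xi = J\xi + 1_{[0,t_0]} b^0$ from $0$.
Its coordinate $z$ equals $\gamma(e^{\lambda t_0} - 1)/\lambda \neq 0$ at time $t_0$ and grows afterwards, while its stable part decays.
So $\Psi(\xi^1(t_1)) > 0$ for some multiple $t_1$ of $t_0$.

The perturbed solution satisfies $\xi(t_1) = \eps (\xi^1(t_1) + O(q))$.
For $q$ small and all small $\eps > 0$, this point lies in $U$ and has $\Psi > 0$.
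If the solution avoided $W$ at all multiples of $t_0$ from then on, we would have $w = 0$ forever, and \eqref{eq:cone} would make $\Psi$ unbounded.
It therefore reaches $W$, and then its interior.
This proves (ii).

\paragraph*{Invariant measures without blocking}

Let $x(t)$ be a stationary solution with $d \ge \nu_1$, so that $w = 0$.
The derivative of $x_i (-Q)^{-1} \mathbf{1}$ is $r_i (3 x_i e - 1)$ and has mean zero.
Hence $\E\, d = 1$ and $\E (d - \nu_1)^+ = q$.
Since $\Lambda$ is stable and $b$ is bounded, variation of constants gives $\E|x - x^{(1)}| = O(q)$.
Thus $\E|\xi| \le C$ for a constant $C$ independent of $q$ and of the invariant measure.

For any $t_2$, with probability at least $1/2$, both $|\xi(0)|$ and $|\xi(2t_2)|$ are at most $4C$.
For the linear equation $\dot\xi = J\xi$, these two bounds make $\zeta(t_2)$ and $z(t_2)$ exponentially small in $t_2$.
We fix $t_2$ so large that they force $\xi(t_2) \in \frac12 U$.
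By \eqref{eq:rescaled}, they force $\xi(t_2) \in U$ for the actual equation when $q$ is small.
On this event $\Psi$ stays bounded, so \eqref{eq:cone} gives $\int_{t_2}^\infty |\xi| < \infty$, and $\xi(t) \to 0$.
By stationarity, $\P(\xi = 0) \ge 1/2$.
This proves (iii) and Lemma~\ref{lem:dynamics}. \qed

\subsection{Stationary blocking probability}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(b)]
  Fix the parameters of Lemma~\ref{lem:dynamics}.
  We claim that there is $\delta_0 > 0$ such that, under either discipline,
  \begin{equation}
    \label{eq:claim}
    \beta_1 \ge \delta_0
    \quad \text{whenever} \quad
    \mu_0 \ge 1/\delta_0 \quad \text{and} \quad 1/\delta_0 \le \ell_0 \le \delta_0 n.
  \end{equation}
  Otherwise there is a sequence as in Lemma~\ref{lem:fluid} along which $\beta_1 \to 0$.
  Passing to a subsequence, the law of $X(0)$ converges.
  By Lemma~\ref{lem:fluid}, the limit is invariant under \eqref{eq:ode}.
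  It is supported on $\{d \ge \nu_1\}$, because $\E B(1) = \nu_1 \beta_1 \to 0$.
  By (iii), it gives mass at least $1/2$ to $x^*$.

  By (i) and Lemma~\ref{lem:fluid}, there is $\kappa > 0$ such that $\P(X(0) \in W,\, X(t_0) \notin W) \le e^{-\kappa n}$ for large $n$.
  Stationarity then gives, for every integer $j \ge 1$,
  \begin{equation}
    \label{eq:flux}
    \P\big(X(0) \notin W,\, X(jt_0) \in W\big)
    = \P\big(X(0) \in W,\, X(jt_0) \notin W\big)
    \le j e^{-\kappa n}.
  \end{equation}

  Choose $\eps < \kappa/t_0$ small enough for (ii), and let $jt_0$ be the time that (ii) provides when $\nu_1$ is lowered by $\eps$.
  By continuity, the perturbed solution is in the interior of $W$ at time $jt_0$ for all starting points in a closed neighborhood of $x^*$ disjoint from $W$.
  Split the type-$1$ arrivals into independent Poisson processes with rates $\nu_1 - \eps$ and $\eps$.
  With probability $e^{-\eps t_0 n}$, the second has no point in $[0,nt_0]$.
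  Given this event, the system is the perturbed one of Lemma~\ref{lem:fluid}.
  The left-hand side of \eqref{eq:flux} is therefore at least $\frac14 e^{-\eps t_0 n}$ for large $n$.
  This contradicts \eqref{eq:flux} and proves \eqref{eq:claim}.

  We now fix $\mu_0 \ge \max(1/\delta_0, 6\nu_2)$ and $\ell_0 = \lceil c_0 n \rceil$, where $c_0 < \delta_0$ is so small that $\ell_0 \le \frac q2 \min(\ell_1,\ell_2)$ for large $n$.
  Then $\rho(\A) < \mu(\A)$ for all nonempty $\A$, and (b) follows from \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(a)]
  We use the product form of \cite[\S 3.3]{C18}.
  Let $\phi_i(v)$ be the completion rate of server $i$ when it holds $v \ge 1$ jobs.
  It equals $\mu_i/3$ under PS and $\mu_i v/(3\ell_i)$ under fixed-rate service.
  Consider a sequence of $m$ available tokens, oldest first, of which $y_i$ belong to server $i$.
  Its stationary probability is proportional to
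  \[
    \prod_{l=1}^m \frac1{\nu_{[l]}} \prod_i \prod_{v = \ell_i - y_i + 1}^{\ell_i} \phi_i(v),
  \]
  where $\nu_{[l]}$ is the total rate of the types compatible with at least one of the first $l$ tokens.

  Let $\pi_j$ be the probability that the sequence consists of exactly $j$ tokens of server $0$ and no others.
  Then $\beta_2 \le \beta_1 = \sum_{j \le \ell_0} \pi_j$.
  Compare this state with those obtained by inserting $r \le j$ tokens of the shared servers in any positions.
  A token of server $i$ brings a factor $\phi_i \ge (1 - q/2) p_i$.
  With $u = (1 - q/2)/\nu \le 1/3$, we get
  \[
    1 \ge \pi_j \Big( \frac{\nu_2}{\nu} \Big)^j \sum_{r=0}^j \binom{j+r}{r} u^r
    \ge \frac{\pi_j}2 \Big( \frac{\nu_2}{\nu(1-u)} \Big)^j
    = \frac{\pi_j}2 \Big( 1 - \frac q{2\nu_2} \Big)^{-j}.
  \]
  The second inequality is Markov's inequality for a negative binomial variable with mean $(j+1)u/(1-u) \le (j+1)/2$.
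  For $j < \ell_0/2$ we also have $\pi_{j+1}/\pi_j = \phi_0(\ell_0 - j)/\nu_2 \ge 1$.
  Hence $\beta_1 \le 2(\ell_0+1) \big(1 - \frac q{2\nu_2}\big)^{\ell_0/2}$.
\end{proof}

In this example, type $1$ alone loads the shared servers close to their capacity.
The proof gives no explicit value for the limiting blocking probability.

\section{Conclusion}

With type-dependent job sizes, the token algorithm is not insensitive, and adding tokens need not repair it.
Insensitivity of the lost traffic is recovered to first order, together with optimality, when all jobs are served at the same fixed rate and each type carries a large traffic.
Heterogeneous PS servers can be brought into this case by issuing tokens in proportion to their capacities and holding each token for a time proportional to the size of its job.

Several cases remain open.
One is PS with tokens proportional to capacities and immediate release, which includes the pool simulated in \cite{C18}.
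Others are parallel processing, and the way in which an overloaded uniform pool divides its losses among the types.

\appendix

\section*{Appendix: Proof of the fluid approximation}

We prove Lemma~\ref{lem:fluid}, working in the original time scale on $[0,nT]$.
The rate $\nu_1$ may be piecewise constant.

\paragraph*{Conventions}

An event is \emph{overwhelming} if its complement has probability at most $e^{-\kappa n}$ for some $\kappa > 0$ and all large $n$.
An error is \emph{negligible} if, for every $\delta > 0$, it is at most $\delta n$ on an overwhelming event, uniformly over the times or intervals concerned.
By the exponential martingale inequality, the integral of a bounded predictable process against a compensated counting process of bounded intensity is negligible.
We apply this to the arrivals and to the transitions at the shared servers, whose intensities are bounded independently of $n$, $\mu_0$ and $\ell_0$.

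Let $y$ be the number of available tokens of the shared servers.
Let $D_i$ be the release intensity of server $i$, and $D = D_1 + D_2$.
Note that $D \le \eta^{-2} = \nu_2/4$.

\paragraph*{The shared servers stay full}

Fix $v > 0$ and suppose that $y \le vn$ at the start of an interval of length $2vn/\nu_2$.
On an overwhelming event, more than $vn + \ell_0$ type-$2$ jobs arrive in this interval and at most $\frac34 vn$ shared tokens are released.
Each type-$2$ job takes the oldest available token, so all tokens available at the start are gone by the end.
Hence $y \le 2vn$ throughout the interval, and $y \le \frac34 vn$ at its end.

Start from the bound $y \le \ell_1 + \ell_2$ at a suitable negative time and iterate a bounded number of times.
This shows that $y$ is negligible on $[0,nT]$.
In particular, under both disciplines, each job at a shared server $i$ is served at a rate asymptotic to $r_i/n$.

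\paragraph*{Type 2 takes the excess}

Let $S(I)$ be the number of shared tokens seized by type $2$ during an interval $I$.
By conservation of tokens, $S(I)$ minus the number of type-$1$ jobs blocked in $I$ equals $\int_I (D - \nu_1)$, up to a negligible error.
We show that, up to negligible errors,
\begin{equation}
  \label{eq:excess}
  \Big( \int_I (D - \nu_1) \Big)^+ \le S(I) \le \int_I (D - \nu_1)^+.
\end{equation}
The lower bound is immediate.
For the upper bound, let $m = \lceil \sqrt{\ell_0} \rceil$ and divide the seizures into three groups according to the state just before them.

First consider those with $y \ge m$.
Let $f(y) = \sum_{j=1}^y \min(j/m,1)$, so that $0 \le f(y) \le y$.
The release of a shared token increases $f(y)$ by at most $\min(y/m,1) + 1/m$.
A type-$1$ arrival decreases it by $\min(y/m,1)$.
Each seizure in this group decreases it by $1$, and no other event increases it.
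Up to a negligible error, the number of these seizures is thus at most
\[
  \int_I (D - \nu_1) \min(y/m,1) \le \int_I (D - \nu_1)^+.
\]

Next consider those made while server $0$ holds more than $\ell_0/2$ jobs.
At such times this server works at rate at least $\mu_0/2$.
On an overwhelming event, its initial work plus all the type-$2$ work arriving in $[0,nT]$ is at most a constant times $n$.
Since $\mu_0 \to \infty$, the total length of these times is negligible, and so is the number of type-$2$ arrivals during them.

At each remaining seizure, fewer than $m$ shared tokens and at least $\ell_0/2$ tokens of server $0$ are available.
Only type $2$ removes the latter.
So this job and the next $\lfloor \ell_0/2 \rfloor - 1$ type-$2$ jobs all take tokens that are already available, and fewer than $m$ of them take shared ones.
If $N_2$ type-$2$ jobs arrive in $[0,nT]$, this group has at most $m(1 + N_2/\lfloor \ell_0/2 \rfloor)$ members, which is negligible.
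This proves \eqref{eq:excess}.

\paragraph*{The excess is split proportionally}

By \ref{r:release}, a shared token released at time $t$ goes to type $2$ exactly when $F_2(t-) < F_1(t-)$, whichever server it comes from.
Enlarge the filtration so that all arrival times are known from the start.
This event is then predictable, and the release intensities are unchanged.
Since $y$ is negligible, the number of tokens of server $i$ seized by type $2$ during $I$ is $\int_I D_i 1_{\{F_2 < F_1\}}$, up to a negligible error.
The same holds for type $1$ with the complementary indicator.
The initial phases of the admitted jobs and the phase transitions also differ negligibly from their compensators.

\paragraph*{Passing to the limit}

We have used finitely many error processes.
Consider any sequence of sample paths, with $n \to \infty$, on which all of them are $o(n)$.
After rescaling time and counts by $n$, a subsequence of the paths $(X,B)$ converges uniformly to a Lipschitz path, whose first component we call $x$.
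Along a further subsequence, $1_{\{F_2 < F_1\}}$ converges weakly to a function $\tilde\psi$ with values in $[0,1]$.

The limit $x$ satisfies \eqref{eq:ode} with $\tilde\psi$ in place of $\psi(x)$.
Differentiating the limit of \eqref{eq:excess} gives $\tilde\psi\, d(x) = (d(x) - \nu_1)^+$ almost everywhere.
So $x$ solves \eqref{eq:ode}, and by conservation of tokens the limit of $B$ has derivative $(\nu_1 - d(x))^+$.

Solutions of \eqref{eq:ode} are unique and depend continuously on their starting point.
Hence, for each $\eps > 0$, there is $\delta > 0$ such that, for large $n$, the inequality of Lemma~\ref{lem:fluid} holds whenever all the errors are at most $\delta n$.
This event is overwhelming. \qed

\end{document}
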